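# Growing a Perceptron Decision Tree Cannot Always Enlarge the Margin

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalization of a perceptron decision tree is controlled by its size and by the margins at its nodes. We ask whether the first can be traded for the second when every node may use its own kernel, fixed before the target is known. For hyperplanes of margin $\gamma$ on the $n$-dimensional cube, shallow trees gain nothing. For every fixed $\mu>\gamma$, trees that correctly classify all points outside the margin, with margin $\mu$ on those reaching each node, need depth at least $n^{1-\gamma/\mu-o(1)}$. We also construct fully labeled classes of margin $\gamma$ on $N$ points for which a gain by a large absolute constant factor needs depth $\Omega_\gamma(\log N/\log\log N)$, when node margins are measured on all inputs. Depth $\lceil\log_2N\rceil$ always suffices. It follows that constant-cost randomized communication has no complete problem, even under reductions making an almost linear number of queries.

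**Key Words:** Margin, Decision Trees, Perceptron, Kernels, Communication Complexity.

**Running Head:** Margin versus Depth

## 1 Introduction

Wu, Bennett, Cristianini and Shawe-Taylor [23] bounded the generalization error of a Perceptron Decision Tree (PDT) in terms of $\sum_i1/\gamma_i^2$, where $\gamma_i$ is the margin at node $i$. They argued that margin is a means of capacity control in its own right, gave algorithms for growing large margin trees, and suggested placing kernels at the nodes.

This leaves a basic question. Can a split of small margin always be replaced by a few splits of larger margin? Single kernel machines have well-known limits [4, 10], but trees overcome some of them. Thresholds on a line, for example, admit no constant margin in any one kernel, yet they admit very shallow trees of margin $1/2$. If this were the general rule, small margins would merely be an artifact of using one node.

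In this paper we show that it is not the rule. Our first result (Theorem 3.5) concerns hyperplanes of margin $\gamma$ on the $n$-dimensional cube, with the points inside the margin left unlabeled. Node margins are measured as in [23], on the labeled points that reach the node. Whatever kernels are chosen, representing these hyperplanes exactly with any fixed margin $\mu>\gamma$ requires depth polynomial in $n$. The threshold is sharp, since for $\mu=\gamma$ one node suffices.

Our second result (Theorem 4.7) shows that the obstruction persists without unlabeled points. Here we lose an absolute constant factor in the margin, and we require each node to have its margin on all inputs. The depth bound is optimal up to a $\log\log N$ factor.

The closest earlier work is in communication complexity, where constant margin is equivalent to constant randomized cost [17] and a tree is a protocol with oracle calls. Fang, Hambardzumyan, Harms and Hatami [9] proved that for every constant-cost oracle some constant-cost problem needs $\omega(1)$ calls. We raise this to $\Omega(M/\log M)$ on $M$-bit inputs. Polynomial bounds were known for particular oracles, such as Equality, Hamming distance and integer inner product [2, 7, 13]. Wang and Wu [22] recently separated efficient randomized protocols from protocols with one-sided-error oracles. It is also known that large margin hyperplanes have no fully labeled extension of constant cost [5], but this does not restrict trees whose margins hold only on labeled points.

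Both proofs study how the cost of approximating a classifier by a single kernel expansion grows as the error becomes exponentially small. Roughly, the depth of a tree contributes an additive term to the logarithm of this cost, while its margin fixes the rate of growth.

## 2 Perceptron Decision Trees with Kernels

A *class* is a function $f:X\times\mathcal C\to\{0,1,*\}$, where $X$ is a finite set of inputs and $\mathcal C$ a finite set of concepts. The point $x$ is *labeled* by $c$ if $f(x,c)\ne*$. The class is *fully labeled* if $*$ does not occur. Logarithms are natural unless a base is shown.

**Definition 2.1** *An* architecture *of depth $h$ is a complete binary tree of depth $h$ with, at each internal node $v$, a map $\Phi_v$ from $X$ to the unit ball of a real Hilbert space. A* PDT *on it assigns a label to each leaf, and a vector $w_v$ with $\|w_v\|\le1$ and a real threshold $\theta_v$ to each internal node. An input goes right at $v$ if $\langle w_v,\Phi_v(x)\rangle>\theta_v$, and left otherwise.*

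**Definition 2.2** *An architecture* represents $f$ with margin $\mu$ *if for every $c$ some PDT on it classifies all points labeled by $c$ correctly and satisfies*
$$|\langle w_v,\Phi_v(x)\rangle-\theta_v|\ge\mu$$
*for every labeled $x$ and every node $v$ that $x$ reaches. The margin is* uniform *if this also holds at the nodes that $x$ does not reach.*

Only the feature maps are independent of the concept. A node with $w_v=0$ and $\theta_v=\pm1$ has margin 1 and sends all inputs in a direction chosen by the concept. Such nodes pad a tree of any shape to a complete one. They also let a concept choose each kernel from a library of $J$ kernels, at the price of a factor $1+\lceil\log_2J\rceil$ in depth.

**Examples.**

- Every class is represented with uniform margin 1 at depth $\lceil\log_2|X|\rceil$, by reading the bits of $x$.
- For thresholds on $\{1,\dots,N\}$, the best margin of one node is $\Theta(1/\log N)$ [10]. Binary search for the first bit where $x$ and $c$ differ gives uniform margin $1/2$ at depth $O(\log\log N)$.
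- The class $\mathcal H_{n,\gamma}$ has $X=\mathcal C=\{-1,1\}^n$. Its value is 1 if $\langle x,c\rangle\ge\gamma n$, is 0 if $\langle x,c\rangle\le-\gamma n$, and is $*$ otherwise. One node with $\Phi(x)=x/\sqrt n$ represents it with margin $\gamma$.

We use the standard factorization norm (see [17]). For a complex matrix $F$, let $\|F\|_\star$ be the least value of $\max_x\|a(x)\|\max_c\|b(c)\|$ over all factorizations $F(x,c)=\langle a(x),b(c)\rangle$. This norm is submultiplicative for entrywise products. It does not increase when columns are multiplied by scalars of modulus at most 1. Functions of matrices are always applied entrywise.

If $X=\mathcal C$ is a cube with characters $\chi_S$, write $F(x,c)=\sum\hat F(S,T)\chi_S(x)\chi_T(c)$. Then $\hat F(S,S)=\langle\hat a(S),\hat b(S)\rangle$, so Cauchy–Schwarz and Parseval give
$$\sum_S|\hat F(S,S)|\le\|F\|_\star. \tag{1}$$

## 3 Theoretical Analysis of Margin Enlargement

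The difficulty is that a node's score is unconstrained on points that do not reach it. We therefore replace each decision by a soft gate that is exactly 0 or 1 outside the margin. Such a gate cannot be analytic, but it can be almost as smooth as its margin permits. The whole tree inherits this smoothness, which turns out to be too much for a transition across a narrower margin.

Fix $0<\gamma<\mu<1$ and $0<\delta<1-\gamma$. In this section $n$ is sufficiently large, and implied constants may depend on $\gamma,\mu,\delta$. Put
$$\sigma_0=\operatorname{artanh}(\gamma+\delta),\qquad \sigma_1=\operatorname{artanh}((1-\delta)\mu),\qquad \tau=\frac{\sigma_1}{\sum_{j=1}^n1/j},$$
$$\omega(\xi)=(1-\delta)\frac\pi2\,\tau\min(|\xi|,n).$$
The function $\omega$ is subadditive. Since $\tau\to0$, it is also $\frac\pi4$-Lipschitz and at most $\delta^2n/2$.

The gate uses a classical convolution construction [15, 16], for which we need the exact constant. Write $\operatorname{sinc}v=(\sin v)/v$.

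**Lemma 3.1** *Let $L=2\operatorname{artanh}(1-\delta)+2\sigma_1$. There is a function $A(s)=\sum_{k\in\mathbb Z}a_ke^{i\pi ks/L}$, with values in $[0,1]$ and $a_0=1/2$, that equals 1 on $[\sigma_1,L-\sigma_1]$, equals 0 on $[-L+\sigma_1,-\sigma_1]$, and satisfies*
$$\sum_k|a_k|e^{\omega(\pi k/L)}=O(\log n).$$

**Proof:** Let $\kappa$ be the law of a sum of independent variables uniform on $[-\tau/j,\tau/j]$, $j=1,\dots,n$. It is supported in $[-\sigma_1,\sigma_1]$, and $\hat\kappa(\xi)=\prod_j\operatorname{sinc}(\tau\xi/j)$. Let $A$ be the convolution of $\kappa$ with the $2L$-periodic indicator of $(0,L)$. Then $A$ has the stated values, and $|a_k|\le|\hat\kappa(\pi k/L)|/|k|$ for $k\ne0$.

From $\sum_{k\in\mathbb Z}(v+k\pi)^{-2}=\sin^{-2}v$ and an integration by parts,
$$\int_0^\infty\frac{-\log|\cos v|}{v^2}\,dv=\int_0^{\pi/2}\frac{-\log\cos v}{\sin^2v}\,dv=\frac\pi2 .$$
Since $\operatorname{sinc}v=\prod_{k\ge1}\cos(v/2^k)$, it follows that $\int_0^\infty-\log|\operatorname{sinc}(1/x)|\,dx=\pi/2$. Choose a continuous $\varphi$, compactly supported in some interval $(0,B]$ with $B\ge1$, such that
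$$0\le\varphi(x)\le-\log|\operatorname{sinc}(1/x)|,\qquad \int\varphi>(1-\delta)\frac\pi2.$$
By convergence of Riemann sums there is a constant $u_0$ with $\sum_{j\ge1}\varphi(j/u)\ge(1-\delta)\pi u/2$ for all $u\ge u_0$. Put $u=\tau|\xi|$.

- If $u\le u_0$, then $|\hat\kappa(\xi)|e^{\omega(\xi)}=O(1)$.
- If $u_0<u\le n/B$, only indices $j\le n$ contribute to the Riemann sum, so $|\hat\kappa(\xi)|\le e^{-\omega(\xi)}$.
- If $u>n/B$, the factor $j=1$ has modulus at most $1/u$, and each factor with $2\le j\le n/(eB)$ has modulus at most $1/e$. Since $\omega=o(n)$, we get $|\hat\kappa(\xi)|e^{\omega(\xi)}\le1/u$.

Thus $|a_k|e^{\omega(\pi k/L)}=O\big(|k|^{-1}\min(1,n/(\tau|k|))\big)$, which sums to $O(\log n)$. $\square$

Next we reduce a matrix to a function of one variable. For $t\in[-1,1]$, draw the pairs $(x_j,c_j)\in\{-1,1\}^2$ independently, with uniform marginals and $E\,x_jc_j=t$. Define
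$$p_F(t)=E\,F(x,c)=\sum_S\hat F(S,S)t^{|S|},\qquad G_F(\nu)=\int_{-1}^1p_F'(t)\,e^{i\nu\operatorname{artanh}t}\,dt .$$

**Lemma 3.2** *For every matrix $F$ and real $\nu$,*
$$|G_F(\nu)|\le4n\min\big(\max|F|,\ \|F\|_\star\, e^{-\pi|\nu|/4}\big).$$

**Proof:** The real and imaginary parts of $p_F$ each have at most $n$ monotone pieces. This gives the first bound.

For the second, write $G_F(\nu)=\int_{\mathbb R}p_F'(\tanh s)\operatorname{sech}^2(s)\,e^{i\nu s}ds$, and move the contour to $\operatorname{Im}s=\pm\pi/4$, with the sign of $\nu$. On that line $|\tanh s|=1$, so $|p_F'(\tanh s)|\le n\|F\|_\star$ by (1). Also $|\operatorname{sech}^2s|=2/\cosh(2\operatorname{Re}s)$ there, and this has integral $\pi$. $\square$

We can now prove the main lemma, which transfers the smoothness of the gate to the tree.

**Lemma 3.3** *Suppose an architecture of depth $h$ represents $\mathcal H_{n,\gamma}$ with margin $\mu$. Then some matrix $F$ with entries in $[0,1]$ agrees with the class on all labeled pairs and satisfies, for all real $\nu$,*
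$$|G_F(\nu)|\le4nK^he^{-\omega(\nu)},\qquad\text{where } 1\le K=O(\log n).$$

**Proof:** Let $Z_v(x,c)=\langle w_v(c),\Phi_v(x)\rangle$, so that $\|Z_v\|_\star\le1$. Let $S_v=\operatorname{artanh}((1-\delta)Z_v)$.

We choose a center $s_{v,c}$ for each node and concept, writing $\theta=\theta_v(c)$. If $[\theta-\mu,\theta+\mu]\subseteq[-1,1]$, let $s_{v,c}$ be the midpoint of the image of this interval under $z\mapsto\operatorname{artanh}((1-\delta)z)$. The image has length at least $2\sigma_1$, because the derivative of artanh is even and increases with $|z|$. Otherwise all labeled points reaching $v$ go the same way. We then put $s_{v,c}=\pm(\operatorname{artanh}(1-\delta)+\sigma_1)$, with the plus sign if they go left.

In all cases $|S_v-s_{v,c}|\le L-\sigma_1$. Hence $A(S_v-s_{v,c})$ is the exact indicator of going right, for every labeled point reaching $v$.

Route an input right at $v$ with probability $A(S_v-s_{v,c})$, and let $F(x,c)$ be the expected label of the leaf reached. Then $0\le F\le1$, and $F$ is correct on labeled pairs.

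Expand the gates along each of the $2^h$ paths in Fourier series. The coefficients of $A$ and $1-A$ have equal moduli. We obtain an absolutely convergent sum $F=\sum_j\lambda_jE_j$, in which each term has the form
$$E_j(x,c)=\operatorname{label}(c,\text{leaf})\prod_{v\in\text{path}}e^{i\xi_v(S_v(x,c)-s_{v,c})}.$$
Let $\Xi_j=\sum_v|\xi_v|$. Lemma 3.1 and subadditivity give
$$\sum_j|\lambda_j|e^{\omega(\Xi_j)}\le(O(\log n))^h. \tag{2}$$

In the open unit disc $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. So every Taylor coefficient of $e^{i\xi\operatorname{artanh}z}$ has modulus at most $e^{\pi|\xi|/4}$. Summing the series gives $\|e^{i\xi S_v}\|_\star\le\delta^{-1}e^{\pi|\xi|/4}$, and hence $\|E_j\|_\star\le\delta^{-h}e^{\pi\Xi_j/4}$. Also $\max|E_j|\le1$. By Lemma 3.2 and the Lipschitz property of $\omega$,
$$|G_{E_j}(\nu)|\le4n\delta^{-h}e^{-\frac\pi4\max(0,|\nu|-\Xi_j)}\le4n\delta^{-h}e^{\omega(\Xi_j)-\omega(\nu)}.$$
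Now sum over $j$ using (2). $\square$

The last ingredient is a quantitative form of the classical fact that a function with small support cannot have a very rapidly decaying Fourier transform [16].

**Lemma 3.4** *Let $G$ be entire, with $|G(z)|e^{-\sigma_0|\operatorname{Im}z|}$ bounded and $|G(0)|\ge1/2$. Suppose $|G(\nu)|\le e^{b-\omega(\nu)}$ for real $\nu$. Then for every $Y>0$,*
$$b+\log2\ge\frac{2Y}\pi\Big((1-\delta)\tau\log(1+n/Y)-\sigma_0\Big).$$

**Proof:** The log-modulus of a bounded analytic function in a half-plane is at most the Poisson integral of its boundary values. Apply this to $G(z)e^{\pm i\sigma_0z}$. For $|z|=Y$ and $y=|\operatorname{Im}z|>0$,
$$\log|G(z)|\le b+\sigma_0y-\frac y\pi\int_{\mathbb R}\frac{\omega(\nu)\,d\nu}{|\nu-z|^2}\le b+\sigma_0y-y(1-\delta)\tau\log(1+n/Y).$$
The second step uses $|\nu-z|\le|\nu|+Y$ and $\int_0^\infty\min(\nu,n)(\nu+Y)^{-2}d\nu=\log(1+n/Y)$.

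Average over the circle $|z|=Y$. The mean of $y$ is $2Y/\pi$, and the mean of $\log|G|$ is at least $\log|G(0)|$. $\square$

These lemmas give the first main result.

**Theorem 3.5** *Let $0<\gamma<\mu<1$ and*
$$0<\alpha<1-\frac{\operatorname{artanh}\gamma}{\operatorname{artanh}\mu}.$$
*For all sufficiently large $n$, every architecture representing $\mathcal H_{n,\gamma}$ with margin $\mu$ has depth at least $n^\alpha$. In particular this holds for every $\alpha<1-\gamma/\mu$.*

**Proof:** Choose $\beta$ strictly between $\alpha$ and the displayed upper limit. Choose $\delta$ so small that $(1-\delta)(1-\beta)\sigma_1>\sigma_0$. Take $F$ from Lemma 3.3.

By Hoeffding's inequality, $p_F$ lies in $[1-e^{-\delta^2n/2},1]$ for $t\ge\gamma+\delta$, and in $[0,e^{-\delta^2n/2}]$ for $t\le-\gamma-\delta$. Its total variation on these two intervals is therefore at most $2ne^{-\delta^2n/2}$. Define
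$$G(z)=\int_{-\gamma-\delta}^{\gamma+\delta}p_F'(t)\,e^{iz\operatorname{artanh}t}\,dt .$$
This function has the growth required in Lemma 3.4, and $G(0)\ge1/2$. For real $\nu$,
$$|G(\nu)|\le|G_F(\nu)|+2ne^{-\delta^2n/2}\le6nK^he^{-\omega(\nu)}.$$

Apply Lemma 3.4 with $Y=n^\beta$. The bracket tends to $(1-\delta)(1-\beta)\sigma_1-\sigma_0>0$. Hence $h\log K+\log(12n)=\Omega(n^\beta)$, which gives $h\ge n^\alpha$. The last assertion follows from convexity of artanh on $[0,1)$. $\square$

The theorem has a direct meaning for the bound of [23]. Suppose a learner draws its kernels from a library of polynomial size and insists on margins $\mu>\gamma$ on all the labeled points. Delete the nodes that do not split these points. By the remark after Definition 2.2, some concept still needs $n^\alpha$ nodes, for any $\alpha$ as above and large $n$. Each has margin at most 1, so $\sum_i1/\gamma_i^2\ge n^\alpha$. A single perceptron has the dimension-free value $1/\gamma^2$.

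## 4 Results for Fully Labeled Classes

To remove the unlabeled points we attach to each input a certificate that it lies outside the margin, and we give label 0 to inputs whose certificate is invalid. Certificates have been used to make functions total before [3]. Ours must be checkable with an absolute constant margin, yet give no help in deciding on which side the input lies.

In this section $0<\gamma\le1/8$ is fixed and $n$ is sufficiently large. Implied constants are absolute unless subscripted. For a function $\psi$ on a vector space over $\mathbb F_2$, let $\|\hat\psi\|_1$ be the sum of the moduli of its Fourier coefficients. By Parseval, a function bounded by 1 that depends on $k$ affine forms has $\|\hat\psi\|_1\le2^{k/2}$.

We quote three results.

**Theorem 4.1**

*(a) [11] For all large $n$ there is a 16-regular multigraph on $n$ vertices whose nontrivial normalized eigenvalues have modulus at most $1/2$. In particular, every set $S$ of at most $n/2$ vertices has at least $|S|$ boundary edges.*

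*(b) [12] Let $q=2^{14}$. For all large $\ell$ there is a function field with full constant field $\mathbb F_q$, genus $g$ satisfying $\ell\le g=O(\ell)$, and at least $60g$ rational places.*

*(c) [8] There are constants $C_0,C_1$ such that a real polynomial of degree $k\le m$, bounded in modulus by 1 at $m+1$ equally spaced points, is bounded by $C_0e^{C_1k^2/m}$ on the interval they span.*

### 4.1 Flattening a tree

The following lemma adapts Sherstov's method of truncating a product of series by total degree [19]. What matters is that $h$ and $r$ enter additively.

**Lemma 4.2** *Suppose an architecture of depth $h$ represents a fully labeled class $f$ with uniform margin $\mu\le1$. For every $r\ge1$ there is a real matrix $F$ with $\max|F-f|\le e^{-r}$ and $\log\|F\|_\star\le80(h+r)/\mu$.*

**Proof:** We may clip all thresholds to $[-2,2]$. Each edge of the tree then has a score matrix $Z=\pm(\langle w_v,\Phi_v\rangle-\theta_v)$, with $\|Z\|_\star\le3$ and $|Z|\ge\mu$, which is positive exactly when the test selects that edge. Put $q_0=1/2$, and for $k\ge1$ put
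$$q_k=\frac12+\frac1\pi\int_0^{ek/\mu}\operatorname{sinc}^k(\mu\xi/k)\,\frac{\sin\xi Z}{\xi}\,d\xi .$$
With upper limit $\infty$, this is the distribution function at $Z$ of a sum of $k$ independent uniform variables on $[-\mu/k,\mu/k]$. That equals $\mathbf 1[Z>0]$. Since $|\operatorname{sinc}v|\le1/|v|$, the omitted tail is at most $e^{-k}$. Since $\|\sin\xi Z\|_\star\le\sinh3\xi$, we also have $\|q_k\|_\star\le e^{9k/\mu}$.

Let $d_0=q_0$ and $d_k=q_k-q_{k-1}$. Then
$$\mathbf 1[Z>0]=\sum_{k\ge0}d_k,\qquad \max|d_k|\le4e^{-k},\qquad\|d_k\|_\star\le2e^{9k/\mu}.$$
Multiply these series along each path, keeping the terms whose indices sum to at most $\Delta=\lceil2r+7h\rceil$. Let $F$ be the sum over all paths, weighted by the leaf labels. The error is at most
$$2^h4^he^{-\Delta/2}(1-e^{-1/2})^{-h}\le e^{-r}.$$
Each path keeps at most $2^{\Delta+h}$ terms, so $\|F\|_\star\le2^{\Delta+3h}e^{9\Delta/\mu}\le e^{80(h+r)/\mu}$. $\square$

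### 4.2 Certifying the margin

For $u\in\{-1,1\}^n$ let $\bar u$ be the mean of its coordinates. Take a power of the graph in Theorem 4.1(a) whose nontrivial normalized eigenvalues have modulus at most $\gamma^2$. Let $\mathcal E$ be its multiset of directed edges, and let $J=|\mathcal E|$, so that $n\le J=O_\gamma(n)$. Then
$$Q(u)=\sum_{(i,j)\in\mathcal E}u_iu_j\qquad\text{satisfies}\qquad|Q(u)/J-\bar u^2|\le\gamma^2 .$$
Call $u$ *admissible* if $Q(u)\ge Q_0:=\lceil2\gamma^2J\rceil$. Thus
$$|\bar u|\ge2\gamma\ \Longrightarrow\ u\text{ is admissible}\ \Longrightarrow\ |\bar u|\ge\gamma. \tag{3}$$

We certify admissibility by flow equations on an expander, in the manner of Tseitin formulas [21]. Fix a power of two $p\in(3J,6J]$, an element $e_0\in\mathcal E$, and an oriented graph $\Gamma$ as in Theorem 4.1(a) with *vertex* set $\mathcal E$. We ask for a vector $v\in\{0,1\}^{\mathcal E}$ and a $\mathbb Z_p$-valued flow on $\Gamma$ whose net outflow at each $e=(i,j)$ is
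$$u_iu_j-v_e-Q_0\mathbf 1[e=e_0]\pmod p. \tag{4}$$
Since $\Gamma$ is connected, a flow exists exactly when these charges sum to zero modulo $p$. Since $p>3J$, this means $\sum_ev_e=Q(u)-Q_0$. Such a $v$ exists exactly when $u$ is admissible.

Check each equation (4) by its own circuit of $O(\log J)$ binary gates. A *certificate* $s\in\mathbb F_2^m$ lists the bits of $u$, of $v$, of the flow and of all the gates, with $u_i=(-1)^{s_i}$ for $i\le n$. Here $m=O_\gamma(n\log n)$. The certificate is *correct* if all gate values are consistent and all circuits accept. These are $O(m)$ conditions on at most three bits each.

For admissible $u$, draw a random correct certificate by choosing $v$ uniformly with the required weight, and then choosing the flow uniformly.

**Lemma 4.3** *Let $32t<n$. The expectation of any real function of $t$ bits of the random certificate agrees, on admissible $u$, with a polynomial in $u$ of degree at most $200t$.*

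**Proof:** The $t$ bits are determined by at most $3t$ coordinates of $(u,v)$ and by the flow on a set $T$ of at most $16t$ edges.

By expansion, the components of $\Gamma-T$ with at most $J/2$ vertices have total size at most $2|T|\le32t<J$. So there is exactly one larger component. The flow on $T$ is uniform among the assignments that balance the charge of every component. The equation for the large component follows from the others, since the total charge is zero. Hence the law of the flow on $T$ depends only on the charges in the small components.

Averaging over the flow therefore leaves a function of at most $99t$ coordinates of $(u,v)$. Write it as a multilinear polynomial. A product of $k$ distinct coordinates of $v$ has mean $\binom{Q(u)-Q_0}{k}/\binom Jk$, which is a polynomial of degree at most $2k$ in $u$. $\square$

We next damp parities that involve many bits, using a small nonlinear encoding as in [14]. Write $s_i=y_i+y_i'y_i''$ over $\mathbb F_2$, and let $y\in\mathbb F_2^{3m}$ collect these variables. Draw $y$ uniformly given $s$. If a character $\chi$ involves $y_i$ exactly for $i\in T$, direct calculation gives
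$$E[\chi(y)\mid s]=\zeta_\chi\,2^{-|T|}(-1)^{\sum_{i\in T}s_i},\qquad\zeta_\chi\in\{0,\pm1\}. \tag{5}$$

Call $y$ correct if $s$ is correct. Each condition involves at most nine bits of $y$. Listing the forbidden assignments, we obtain $\ell=O(m)$ and affine functions $\lambda_{ij}:\mathbb F_2^{3m}\to\mathbb F_2$ such that
$$y\text{ is correct}\iff\prod_{i=1}^9\lambda_{ij}(y)=0\quad\text{for }j=1,\dots,\ell .$$

### 4.3 Checking the certificate

A single violated condition must be visible with constant margin. We use polynomial identity checks as in [1, 6], with algebraic geometry codes keeping the alphabet constant as in [18]. The additional step is to mask the auxiliary data with random products, so that no character gains from reading it. For the standard facts on function fields see [20].

Take the field of Theorem 4.1(b), with distinct rational places $P_\infty,P_1,\dots,P_\ell$. Put
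$$P=P_1+\dots+P_\ell,\qquad D_1=3gP_\infty,\qquad D_2=8D_1-P,\qquad D=D_1+D_2 .$$
Write $\mathcal L(\cdot)$ for Riemann–Roch spaces. Then $\dim\mathcal L(D_1)=2g+1$. Evaluation of $\mathcal L(D_1)$ at $P_1,\dots,P_\ell$ is onto, since $\deg(D_1-P)\ge2g$. So there are $\mathbb F_2$-affine maps $y\mapsto A_i(y)\in\mathcal L(D_1)$ with $A_i(y)(P_j)=\lambda_{ij}(y)$. Their product
$$\Pi(y)=A_1(y)\cdots A_9(y)\in\mathcal L(9D_1)$$
lies in $\mathcal L(D)$ exactly when $y$ is correct.

Let $V$ be the $\mathbb F_2$-vector space of tuples
$$z=(y,B_1,\dots,B_9,B_1',\dots,B_9',H)\in\mathbb F_2^{3m}\times\mathcal L(D_1)^9\times\mathcal L(D_2)^9\times\mathcal L(D).$$
Its dimension $M$ satisfies $n\le M=O_\gamma(n\log n)$. Call $z$ *valid* if
$$H=\Pi(y)+\sum_{k=1}^9B_kB_k'. \tag{6}$$
Validity forces $\Pi(y)\in\mathcal L(D)$, so $y$ is correct and $u$ is admissible. Given a correct $y$, draw a random valid $z$ by choosing the $B_k$ and $B_k'$ uniformly and independently.

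**Lemma 4.4** *For every character $\chi$ of $V$ there is a real function $\psi$ on $\mathbb F_2^{3m}$ with $\|\hat\psi\|_1\le1$ such that $E[\chi(z)\mid y]=\psi(y)$ for all correct $y$.*

**Proof:** The character depends on $H$ through $(-1)^{\operatorname{Tr}\Lambda(H)}$, for some $\mathbb F_q$-linear form $\Lambda$ on $\mathcal L(D)$. Let
$$U=\{B\in\mathcal L(D_1):\Lambda(BB')=0\text{ for all }B'\in\mathcal L(D_2)\},$$
and let $\rho$ be the codimension of $U$ in $\mathcal L(D_1)$.

Substitute (6) into $\chi$. The average over $B_k'$ vanishes unless $B_k$ lies in one particular coset of $U$. Therefore
$$E[\chi(z)\mid y]=\eta\,\chi_0(y)\,(-1)^{\operatorname{Tr}\Lambda(\Pi(y))},$$
where $\chi_0$ is a character and $\eta$ is a constant with $|\eta|\le q^{-9\rho}$.

It suffices to show that, for correct $y$, the value $\Lambda(\Pi(y))$ is determined by at most $18\rho$ elements of $\mathbb F_q$, each affine in $y$. The last factor then extends to a function of Fourier norm at most $q^{9\rho}$. If $\rho>g$, the $9(2g+1)$ coordinates of the $A_i(y)$ suffice. So assume $\rho\le g$.

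Let $R$ be the largest effective divisor with $U\subseteq\mathcal L(D_1-R)$. This space has dimension at least $2g+1-\rho>g$, so $D_1-R$ is nonspecial. Its dimension is then $2g+1-\deg R$, and hence $\deg R\le\rho$.

We claim that $\Lambda$ vanishes on $\mathcal L(D-R)$. This is the classical base-point-free pencil trick. Extend the constant field to its algebraic closure, which preserves dimensions and the absence of base points. Choose nonzero $f_1,f_2$ in the extended $U$ such that the effective divisors $\operatorname{div}f_i+D_1-R$ have disjoint supports. Consider the map
$$\mathcal L(D_2)^2\to\mathcal L(D-R),\qquad(b_1,b_2)\mapsto f_1b_1+f_2b_2 .$$
By disjointness, its kernel consists of the pairs $(f_2b,-f_1b)$ with $b\in\mathcal L(D_2-D_1+R)$. The divisors $D_2$, $D_2-D_1+R$ and $D-R$ all have degree at least $2g$. So the image has dimension
$$2(\deg D_2+1-g)-\big(\deg(D_2-D_1+R)+1-g\big)=\deg(D-R)+1-g,$$
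and the map is onto. Since $\Lambda$ vanishes on the image, the claim follows.

Let $R'$ be $R$ plus those $P_j$ that lie in the support of $R$. Then $\deg R'\le2\rho$ and $\max(R',P)=R+P$. Suppose $y$ and $\tilde y$ are correct and $A_i(y)-A_i(\tilde y)\in\mathcal L(D_1-R')$ for every $i$. Then
$$\Pi(y)-\Pi(\tilde y)\in\mathcal L(9D_1-R')\cap\mathcal L(9D_1-P)=\mathcal L(D-R).$$
So $\Lambda(\Pi(y))$ is determined by the images of the nine $A_i(y)$ in $\mathcal L(D_1)/\mathcal L(D_1-R')$. This quotient has dimension at most $2\rho$. $\square$

### 4.4 The class and its tree depth

Let $\phi(z)=1$ if $z$ is valid and $\bar u>0$, and let $\phi(z)=0$ otherwise. Our fully labeled class has $X=\mathcal C=V$ and
$$f(x,c)=\phi(x+c).$$

**Lemma 4.5** *One node represents $f$ with margin $\gamma/C_2$, where $C_2=2+4q^{14}$.*

**Proof:** Let $\operatorname{err}(z)$ be the fraction of rational places other than $P_\infty$ at which (6) fails. It is zero for valid $z$. Otherwise it is at least $1/2$, since a nonzero element of $\mathcal L(9D_1)$ has at most $27g$ zeros.

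The test at one place reads 28 elements of $\mathbb F_q$, each affine in $z$. So $\operatorname{err}$ has Fourier norm at most $q^{14}$. Each $u_i$ has Fourier norm 2.

Thus $\psi=\bar u-4\operatorname{err}$ has $\|\hat\psi\|_1\le C_2$. By (3), $\psi\ge\gamma$ where $\phi=1$, and $\psi\le-\gamma$ where $\phi=0$. Finally, the expansion $\psi(x+c)=\sum_\chi\hat\psi(\chi)\chi(x)\chi(c)$ writes $\psi(x+c)/C_2$ as an inner product of vectors in the unit ball. $\square$

**Lemma 4.6** *There is an absolute constant $\varepsilon\in(0,1/8]$ such that, for $\gamma\le\varepsilon$ and large $n$, every real matrix $F$ with $\max|F-f|\le e^{-\gamma^2n}$ has $\|F\|_\star\ge e^{\varepsilon\gamma n}$.*

**Proof:** Suppose $\|F\|_\star<e^{\varepsilon\gamma n}$. The function $\psi(z)=E_xF(x,x+z)$ is within $e^{-\gamma^2n}$ of $\phi$, and $\|\hat\psi\|_1\le\|F\|_\star$ by (1).

Given an admissible $u$, draw $s$, then $y$, then $z$, as above. By Lemma 4.4 and (5), for correct $s$,
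$$E[\psi(z)\mid s]=\sum_T\beta_T\,2^{-|T|}(-1)^{\sum_{i\in T}s_i},\qquad\sum_T|\beta_T|\le e^{\varepsilon\gamma n}.$$
Dropping the terms with $|T|>t=\lceil3\varepsilon\gamma n\rceil$ changes this by at most $e^{-\varepsilon\gamma n}\le e^{-\gamma^2n}$. For small $\varepsilon$ we have $32t<n$. Lemma 4.3 and (3) then give a polynomial in $u$, of degree $k\le700\varepsilon\gamma n$, that is within $2e^{-\gamma^2n}$ of $\mathbf 1[\bar u>0]$ whenever $|\bar u|\ge2\gamma$.

Averaging over permutations of the coordinates gives a univariate polynomial $W(\bar u)$ with the same properties. Replacing $W(a)$ by $(W(a)+1-W(-a))/2$, we may assume that $W-1/2$ is odd.

On each side, more than $n/4+1$ equally spaced values of $\bar u$ satisfy $|\bar u|\ge2\gamma$. By Theorem 4.1(c), for small $\varepsilon$ and all real $a$ with $3\gamma\le|a|\le1$,
$$|W(a)-\mathbf 1[a>0]|\le2C_0e^{-\gamma^2n+4C_1k^2/n}\le2C_0e^{-3\gamma^2n/4}.$$

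The polynomial $W(1-W)$ is even, so it equals $W_1(a^2)$ with $\deg W_1\le k$. We have $W_1(0)=1/4$, while $|W_1|\le4C_0e^{-3\gamma^2n/4}$ on $[9\gamma^2,1]$. The extremal property of Chebyshev polynomials gives
$$\frac14\le4C_0e^{-3\gamma^2n/4}\left(\frac{1+3\gamma}{1-3\gamma}\right)^k\le4C_0e^{-3\gamma^2n/4+9\gamma k}.$$
For small $\varepsilon$ the right side tends to zero as $n$ grows, a contradiction. $\square$

Comparing this with Lemma 4.2 gives the second main result.

**Theorem 4.7** *There is an absolute constant $C$ with the following property. For every $0<\gamma_0\le1/C$ and infinitely many $N$, there is a fully labeled class of $N$ concepts on $N$ points that one node represents with margin $\gamma_0$, while every architecture representing it with uniform margin $C\gamma_0$ has depth*
$$\Omega_{\gamma_0}\!\left(\frac{\log N}{\log\log N}\right).$$

**Proof:** Take $C=160C_2/\varepsilon$ and $\gamma=C_2\gamma_0\le\varepsilon$. By Lemma 4.5, one node represents $f$ with margin $\gamma_0$.

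Suppose an architecture of depth $h$ represents $f$ with uniform margin $\mu=C\gamma_0=160\gamma/\varepsilon$. Lemmas 4.2 and 4.6, with $r=\gamma^2n$, give
$$\varepsilon\gamma n\le80(h+\gamma^2n)/\mu .$$
Hence $h\ge\gamma^2n$. Finally $N=2^M$, with $n\le M=O_\gamma(n\log n)$. $\square$

**Corollary 4.8** *Let $\mathcal Q$ be any family of total Boolean matrices of bounded public-coin communication cost. There is a total problem on $M$-bit inputs, for infinitely many $M$, that has bounded public-coin cost and requires $\Omega_{\mathcal Q}(M/\log M)$ queries in every deterministic protocol with oracle $\mathcal Q$.*

**Proof:** Consider a protocol of cost $k$ and error $1/3$, with outputs $\pm1$. Its matrix of expected outputs has entries of modulus at least $1/3$. It has factorization norm at most $2^k$, being an average of signed sums of $2^k$ rectangles. So an oracle protocol is an architecture with uniform margin $2^{-k}/3$, whatever the size of its queries.

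Apply Theorem 4.7 with $\gamma_0=2^{-k}/(3C)$. The resulting class has constant margin, and hence bounded public-coin cost [17]. $\square$

## 5 Conclusions

Margin and depth cannot in general be exchanged. For large margin hyperplanes on the cube, no choice of kernels lets trees of depth $n^{o(1)}$ improve a fixed margin by any fixed factor greater than 1. For fully labeled classes and uniform margins, even an almost maximal depth can fail to gain more than an absolute constant factor. This supports the view of [23] that margin is a parameter in its own right. It also shows that a learner which insists on larger margins can lose the independence of dimension that motivated them.

The results concern exact representation, and they bound the size of a tree only through its depth. We have not determined whether the depth in Theorem 3.5 must be linear in $n$. Nor have we shown that Theorem 4.7 holds when margins are measured only on the points reaching each node, or that its very large constant can be brought close to 1.
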